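# Mixed state quantum data compression at finite block length: a uniform assisted rate formula and the jumps of the Koashi–Imoto rate

Claude

*Autonomous unpublished manuscript*

**Abstract.** The optimal compression rate of a mixed state source $\rho^{AR}$ is given by its Koashi–Imoto decomposition, and it can jump under arbitrarily small changes of the state. We ask what a code of finite length sees of these jumps. With unlimited entanglement, the optimal qubit rate at block length $n$ and block error $\epsilon$ turns out to be a single-letter rate-distortion function, evaluated at fidelity $(1-\epsilon)^{1/n}$. For fixed $\epsilon$ the remainder is $O(\log|A|\sqrt{(\log n)/n})$, uniformly over all finite-dimensional sources. Along a semialgebraic curve of sources whose limit has full rank on $A$, a jump breaks up into finitely many steps. Between the steps we determine the whole qubit-ebit region, with a strong converse. At distance of order $n^{-1/2}$ from a full-rank source we find the limiting assisted rate, which can depend on the error.

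## I. When does a correlation start to count?

For Khanian and Winter [1], a source is a system $A$ correlated with a reference $R$, and a code must reproduce their joint state. They expressed the optimal rates through the Koashi–Imoto (KI) decomposition [2, 3]. The answer is insensitive to the strength of the correlation. Consider the isotropic states
$$
\rho_u=(1-u)\frac{\mathbb 1}{d^2}+u\,\Phi, \tag{1}
$$
with $\Phi$ maximally entangled. At $u=0$ nothing has to be sent. For every $u>0$ the rate is $\log d$, with or without entanglement. Yet $n\ll u^{-2}$ copies of these two sources are almost indistinguishable. Thus the coding theorem is not uniform in the source, and we ask for one that is.

This instability has been studied under an error *per letter*. Anshu, Leung and Touchette [4] gave bounds for commuting ensembles. Kuroiwa and Leung [5] used the instability to lower the rate, giving up the block fidelity. The corresponding rate-distortion theory is developed in [6, 7].

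For *block* error, Khanian [8] gave strong converse bounds. Kuroiwa [9] proved an exponential strong converse for the whole qubit-ebit region and asked for finite block length bounds. Second-order rates are known for pure sources [10]. These asymptotic results keep the source fixed while $n$ grows.

We show that, with free entanglement, block fidelity $1-\epsilon$ costs the same as fidelity $(1-\epsilon)^{1/n}$ per letter, up to a remainder bounded in terms of $n$, $\epsilon$ and $|A|$ alone. The substance is in the converse. The usual single-letterization retains only an error $\epsilon$ per letter, whereas we need one of order $1/n$. For (1) with $u=n^{-1/4}$, the usual argument gives the bound $0$, while the true rate tends to $\log d$. We then let the source vary with $n$ and describe how the jumps form.

Two ideas in the converse are borrowed. Tensoring dual solutions for the fidelity comes from Berta and Tomamichel [11]. Controlling assisted codes by the multiplicativity theorem of Devetak, Junge, King and Ruskai [12] comes from Gupta and Wilde [13].

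Sec. II defines the task. Sec. III states the results and proves achievability. The converses are in Sec. IV, the supporting lemmas are proved in Sec. V, and Sec. VI discusses what remains open.

**Notation.** All systems are finite-dimensional, $d=|A|\ge2$, and $\log$ is binary. For positive operators, $F(\rho,\xi)=\|\sqrt\rho\sqrt\xi\|_1$. On states, the angle $\arccos F$ is a metric.

The systems $A'$ and $\hat A$ are copies of $A$. For a completely positive (CP) map $\mathcal N:A\to\hat A$, we write $\mathcal N\rho$ for $(\mathcal N\otimes\mathrm{id}_R)\rho$, and $J_{\mathcal N}$ for its unnormalized Choi operator on $A'\hat A$. If $\tau$ is a state on $A'$, then $\tau^{1/2}J_{\mathcal N}\tau^{1/2}$ results from applying $\mathcal N$ to a purification of $\tau^T$. For a channel $\Lambda$ applied to a purification of $\chi^A$, the resulting mutual information $I(A':\hat A)$ is denoted $I(\chi,\Lambda)$.

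## II. The compression task at finite block length

We use the codes of [1]. Alice and Bob share a maximally entangled state on $A_0B_0$. Alice applies a channel $A^nA_0\to M$ and sends $M$. Bob applies a channel $MB_0\to\hat A^n$. The qubit and ebit rates are $Q=\frac1n\log|M|$ and $E=\frac1n\log|B_0|$.

The fidelity of the code is $F(\rho^{\otimes n},\xi)$, where $\xi$ is the output on $\hat A^nR^n$. Let $Q^*(\rho,n,\epsilon)$ be the least qubit rate of a code with fidelity at least $1-\epsilon$, with $E$ unrestricted.

For a single letter, put $e_\rho(\Lambda)=1-F(\rho,\Lambda\rho)$ and
$$
q_\rho(\delta)=\min\left\{\tfrac12 I(\rho^A,\Lambda):\ \Lambda\text{ a channel},\ e_\rho(\Lambda)\le\delta\right\},\qquad\delta\ge0. \tag{2}
$$
This is an entanglement-assisted rate-distortion function of the kind studied in [6, 7]. Both $I$ and $e_\rho$ are convex in $\Lambda$. Hence $q_\rho$ is convex and non-increasing, with values in $[0,\log d]$.

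Our codes are built from state splitting, in the following known form.

**Lemma 1** ([14, 15]). *There is a universal constant $c_0$ with the following property. Let $\phi^{A'BW}$ be pure, let $0<\eta\le\frac12$, and put $\kappa=c_0\log|B|\sqrt{\log(1/\eta)/n}$. If Alice holds $B^nW^n$, she can transfer $B^n$ to Bob, preserving $\phi^{\otimes n}$ within angle $\eta$, at rates*
$$
Q\le\tfrac12I(A':B)+\kappa,\qquad Q+E\le S(B)+\kappa .
$$

Indeed, the one-shot protocol of [14] sends $\frac12[H_0(B)-H_{\min}(B|A')]+O(\log\frac1\eta)$ qubits, and its qubits and ebits add up to $H_0(B)+O(1)$. One applies it to a smoothed state projected onto a typical subspace of $B^n$. The equipartition bounds of [15] then give the stated dependence on $|B|$. If $\log(1/\eta)$ is of order $n$ or larger, Alice simply sends $B^n$.

## III. The uniform rate and the rate region near a jump

We first recall the asymptotic theorem. Let $\tau>0$ be a state on $A$. Call an algebra $\mathcal A$ *compatible* with $\tau$ if
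$$
A=\bigoplus_jQ_j\otimes N_j,\qquad
\mathcal A=\bigoplus_j\mathcal B(Q_j)\otimes\mathbb 1,\qquad
\tau=\bigoplus_jp_j\,\tau_j\otimes\omega_j . \tag{3}
$$
Let $\mathcal P_{\mathcal A}$ be the channel that measures $j$ and resets $N_j$ to $\omega_j$. Put $S(C)=H(p)$ and $S(CQ)=H(p)+\sum_jp_jS(\tau_j)$. Let $\mathcal R(\mathcal A)$ be the set of non-negative pairs $(E,Q)$ with
$$
Q\ge S(CQ)-\tfrac12S(C),\qquad Q+E\ge S(CQ). \tag{4}
$$

**Theorem 2** ([1–3]). *Let $\rho^A>0$. The operators fixed by $\Lambda^\dagger$ for every channel with $\Lambda\rho=\rho$ form an algebra $\mathcal A$ compatible with $\rho^A$, the KI algebra. The asymptotic rate region of $\rho$ is $\mathcal R(\mathcal A)$.*

Our main result holds at every block length and needs no rank assumption.

**Theorem 3.** *There is a universal constant $c$ such that for every source $\rho^{AR}$, every $n\ge1$ and every $0<\epsilon<1$,*
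$$
-50\sqrt\delta\,\log d\ \le\ Q^*(\rho,n,\epsilon)-q_\rho(\delta)\ \le\ c\,\log d\,\sqrt{\frac1n\log\frac{n}{\epsilon(1-\epsilon)}}, \tag{5}
$$
*where $\delta=1-(1-\epsilon)^{1/n}\le\frac1n\ln\frac1{1-\epsilon}$.*

**Remark 4.** The remainders involve neither $|R|$, nor the spectrum of $\rho$, nor its KI decomposition. The source and its dimension may therefore vary with $n$. For a fixed source and a rate below $q_\rho(0)$, the lower bound keeps $\delta$ away from zero. This recovers the assisted case of the exponential strong converse of [9].

Next we follow a curve of sources into a point where the rate may jump. A curve is semialgebraic if its graph is described by finitely many polynomial equations and inequalities. Polynomial curves are examples.

**Theorem 5.** *Let $u\mapsto\rho_u^{AR}$, $u\in[0,1]$, be a continuous semialgebraic curve with $\rho_0^A>0$. There are exponents*
$$
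0=\gamma_0<\gamma_1<\dots<\gamma_k<\gamma_{k+1}=\infty,
$$
*the finite ones rational, and algebras $\mathcal A_0\subsetneq\dots\subsetneq\mathcal A_k$ compatible with $\rho_0^A$, with the following properties. The algebra $\mathcal A_0$ is the KI algebra of $\rho_0$. For $0<u_n\to0$, codes for $\rho_{u_n}^{\otimes n}$ satisfy:*

1. *If $nu_n^{\gamma_{i+1}}\to0$, every pair in $\mathcal R(\mathcal A_i)$ is achievable with fidelity tending to $1$. Here $u_n^\infty=0$.*
2. *If $nu_n^{\gamma_i}\to\infty$, codes whose rates converge to a pair outside $\mathcal R(\mathcal A_i)$ have fidelity tending to $0$.*

So for $u^{-\gamma_i}\ll n\ll u^{-\gamma_{i+1}}$ the region is exactly $\mathcal R(\mathcal A_i)$. Even a straight line can have $d/2$ steps (Remark 9).

To look inside a step, let $\rho>0$ have eigenvalues $\lambda_a$. In its eigenbasis define the Fisher norm by
$$
\|Z\|_\rho^2=\sum_{a,b}\frac{2|Z_{ab}|^2}{\lambda_a+\lambda_b},
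$$
and let $\mathrm{dist}_\rho$ be the associated distance. Let $\mathcal T$ be the convex cone of operators $s(\Lambda'\rho-\rho)$, with $s\ge0$ and $\Lambda'$ a channel. These are the displacements that can be produced by acting on $A$.

**Theorem 6.** *Let $\rho^{AR}>0$, let $\sqrt n(\rho_n-\rho)\to\Delta$, and fix $0<\epsilon<1$. Then*
$$
\lim_{n\to\infty}Q^*(\rho_n,n,\epsilon)=\min\left\{\tfrac12I(\rho^A,\Lambda):\ \Lambda\rho=\rho,\ \ \mathrm{dist}_\rho(\Delta-\Lambda\Delta,\mathcal T)^2\le8\ln\tfrac1{1-\epsilon}\right\}. \tag{6}
$$

**Remark 7.** Take (1) with $u=t/\sqrt n$. Then $\mathcal T$ consists of operators $Z\otimes\mathbb 1$, which are orthogonal to $\Delta-\Lambda\Delta$. Twirling reduces (6) to depolarizing channels, and $\|\Delta\|_\rho^2=t^2(d^2-1)$. The assisted rate therefore tends to
$$
\log d-\tfrac12S(\rho_w),\qquad w=\max\Big\{0,\,1-\frac{t_0}{t}\Big\},\qquad t_0^2=\frac{8}{d^2-1}\ln\frac1{1-\epsilon}.
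$$
It vanishes up to $t_0$ and then rises continuously towards $\log d$. Inside the step, the first-order rate depends on $\epsilon$.

The algebras of Theorem 5 come from the next lemma, proved in Sec. V.

**Lemma 8.** *For a curve as in Theorem 5, there are exponents and algebras of the stated form, with $\mathcal A_0$ the KI algebra of $\rho_0$, such that the following hold for $\rho_n=\rho_{u_n}$.*

1. *If $nu_n^{\gamma_{i+1}}\to0$, there are channels $\mathcal P_n\to\mathcal P_{\mathcal A_i}$ with $n\,e_{\rho_n}(\mathcal P_n)\to0$.*
2. *Suppose $nu_n^{\gamma_i}\to\infty$. If $\Lambda_n\to\Lambda$ along a subsequence on which $n\,e_{\rho_n}(\Lambda_n)$ is bounded, then $\Lambda^\dagger$ fixes $\mathcal A_i$ pointwise.*

**Remark 9.** Let $d=2m$. Let $H_u$ be tridiagonal, with off-diagonal entries $u/8$ and diagonal $(h_1,\dots,h_m,h_m,\dots,h_1)$, where the $h_l\in(-\frac12,\frac12)$ are distinct. Consider the line $\rho_u=(\mathbb 1+H_u\otimes\sigma_z)/2d$.

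Reflection splits $H_u$ into two $m\times m$ matrices that differ by $u/4$ in the last diagonal entry. Their $l$-th eigenvectors have last component of order $u^{m-l}$. The eigenvalues $\lambda_x$ of $H_u$ therefore form pairs, with gaps of orders $u,u^3,\dots,u^{2m-1}$.

Measuring the eigenbasis and randomizing within a pair of gap $g$ has error $O(g^2)$. Conversely, an error $O(1/n)$ implies $\Lambda(H_u-b)=H_u-b+O(n^{-1/2})$ for $|b|\le1$. Pairing this with $\mathrm{sign}(H_u-b)$ gives
$$
\sum_x|\lambda_x-b|\,\Pr(\Lambda\text{ moves }x\text{ across }b)=O(n^{-1/2}).
$$
So gaps much larger than $n^{-1/2}$ are not crossed in the limit. This verifies Lemma 8 with $\gamma_i=4i-2$ for $1\le i\le m$, and with $S(CQ)=S(C)=\log m+i/m$ for $\mathcal A_i$. The last step occurs only at $n\approx u^{-2(d-1)}$.

*Proof of Theorem 3 (achievability).* Put $\lambda=1-n^{-1/2}$ and let $\Lambda$ attain $q_\rho(\lambda\delta)$. Then
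$$
F(\rho,\Lambda\rho)^n\ge(1-\lambda\delta)^n\ge(1-\epsilon)^\lambda\ge1-\epsilon+\frac{\epsilon(1-\epsilon)}{\sqrt n}.
$$
Alice applies a dilation of $\Lambda$ to each letter and transfers $\hat A^n$ by Lemma 1, with $\eta=\epsilon(1-\epsilon)/\sqrt n$. The purifying system contains $R^n$, so the fidelity drops by at most $\eta$. By convexity, $q_\rho(\lambda\delta)\le q_\rho(\delta)+n^{-1/2}\log d$. This proves the upper bound in (5). ∎

*Proof of Theorem 5 (achievability).* Dilate $\mathcal P_{\mathcal A_i}$ to an isometry $V:A\to\hat AW_BW$. Here $W$ receives the old $N_j$ and a copy of $j$, while $W_B$ purifies the fresh $\omega_j$. For $B=\hat AW_B$ and input $\rho_0^A$,
$$
S(B)=S(CQ),\qquad I(A':B)=2S(CQ)-S(C).
$$
Take $\mathcal P_n$ from Lemma 8. After enlarging $W$, Uhlmann's theorem for the Choi states gives dilations $V_n\to V$ of these channels.

Alice applies $V_n^{\otimes n}$ and uses Lemma 1 with $\eta=1/n$. The fidelity tends to $1$, because $F(\rho_n,\mathcal P_n\rho_n)^n\to1$. By continuity of entropy, the rates asymptotically meet both bounds in (4). The rest of the region follows by distributing ebits through the quantum channel and by wasting resources. ∎

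*Proof of Theorem 6.* By Theorem 3 it suffices to find the limit of $q_{\rho_n}(\delta_n)$, where $n\delta_n\to\ln\frac1{1-\epsilon}$. As states $\xi,\xi'$ tend to $\rho>0$, the standard expansion of the fidelity is
$$
1-F(\xi,\xi')=\big(\tfrac18+o(1)\big)\|\xi-\xi'\|_\rho^2 .
$$
For $\Lambda_n\to\Lambda$ we also have
$$
\sqrt n(\Lambda_n\rho_n-\rho_n)=\sqrt n(\Lambda_n\rho-\rho)-(\Delta-\Lambda\Delta)+o(1). \tag{7}
$$
The first term on the right lies in $\mathcal T$. Hence every limit point of optimal channels is feasible in (6), which gives the lower bound.

Conversely, let $\Lambda$ be feasible. Since $\mathcal T$ is a cone, an arbitrarily small admixture of the identity makes the distance constraint strict. It is then satisfied strictly by some element $s(\Lambda'\rho-\rho)$ of $\mathcal T$. By (7), the channels
$$
\Lambda_n=(1-s/\sqrt n)\Lambda+(s/\sqrt n)\Lambda'
$$
have $e_{\rho_n}(\Lambda_n)\le\delta_n$ for large $n$. Continuity of $I$ gives the upper bound. ∎

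## IV. Converse

Both converses begin by making the fidelity linear. Alberti's formula [16] states that
$$
F(\rho,\xi)^2=\inf_{X\in\mathcal X_\rho}\operatorname{Tr}X\xi,\qquad
\mathcal X_\rho=\{X>0:\operatorname{Tr}\rho X^{-1}\le1\}. \tag{8}
$$
The set $\mathcal X_\rho$ is convex. Define $W_X$ on $A'\hat A$ by $\operatorname{Tr}W_XJ_{\mathcal N}=\operatorname{Tr}X\,\mathcal N\rho$. It is positive, because the right side is non-negative for all CP maps.

If $X\in\mathcal X_\rho$, then $X^{\otimes n}\in\mathcal X_{\rho^{\otimes n}}$. So a code with fidelity $F_n$, whose overall channel has Choi operator $J_n$, obeys
$$
F_n^2\le\operatorname{Tr}W_X^{\otimes n}J_n . \tag{9}
$$

We use the minimax theorem in the following form [17]. A maximum over a compact convex set and an infimum over a convex set commute if the function is continuous and concave in the first variable and convex in the second.

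### A. The uniform bound

Here and in the proofs of Lemmas 11 and 12, entropies and rates are in nats. Put $L=6+8\ln d$.

**Definition 10.** Fix $0<\theta<1$ and let $\alpha=1/(1-\theta)$. For a state $\tau>0$ on $A'$ and operators $J,W\ge0$ on $A'\hat A$, define
$$
\nu_\tau(J)=\inf_\sigma\|\Gamma J\Gamma\|_\alpha,\qquad
\Gamma=\tau^{(1-\theta)/2}\otimes\sigma^{-\theta/2},\qquad
\nu_\tau^*(W)=\sup_{0\ne J\ge0}\frac{\operatorname{Tr}WJ}{\nu_\tau(J)} .
$$
The infimum is over states $\sigma>0$ on $\hat A$, and $\|\cdot\|_\alpha$ is the Schatten norm. The same definitions apply to blocks.

**Lemma 11.** *These functions have the following properties.*

1. *If $\tau^{1/2}J\tau^{1/2}=p\,\omega$ with $\omega$ a state, then $\nu_\tau(J)\ge p\,e^{\theta I(A':\hat A)_\omega}$.*
2. *If $J$ belongs to a code with message $M$, then $\nu_\tau(J)\le|M|^{2\theta}$.*
3. *The function $\nu_\tau(J)$ is continuous, convex and homogeneous of degree one in $J$. It is concave in $\tau$.*
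4. *$\nu^*_{\tau^{\otimes n}}(W^{\otimes n})=\nu_\tau^*(W)^n$.*

These properties extract a single-letter CP map from any block code. That map need not preserve the trace, and the next lemma bounds the cost of turning it into a channel.

**Lemma 12.** *If $\mathcal N$ is CP and $\nu_\tau(J_{\mathcal N})\le1$ for all $\tau>0$, then*
$$
\frac{1-F(\rho,\mathcal N\rho)}{\theta}\ \ge\ \inf_{D\ge0}\left[\frac D\theta+q_\rho(D)-2L\sqrt D\right]-\theta L^2 .
$$

*Proof of Theorem 3 (converse).* Take a code of rate $Q$ and fidelity at least $(1-\delta)^n$. For every $X\in\mathcal X_\rho$ and $\tau>0$,
$$
(1-\delta)^{2n}\le\operatorname{Tr}W_X^{\otimes n}J_n
\le\nu_{\tau^{\otimes n}}(J_n)\,\nu^*_{\tau^{\otimes n}}(W_X^{\otimes n})
\le e^{2\theta nQ}\,\nu_\tau^*(W_X)^n .
$$
The first step is (9), the second is Definition 10, and the third uses points 2 and 4 of Lemma 11. Writing $g=(1-\delta)e^{-\theta Q}$, we obtain
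$$
\inf_{X,\tau}\ \max_{J\ge0,\ \operatorname{Tr}J=1}\big[\operatorname{Tr}W_XJ-g^2\nu_\tau(J)\big]\ge0 .
$$
By point 3 the minimax theorem applies, so a single $J$ works for all $X$ and $\tau$. Rescale it so that $\sup_\tau\nu_\tau(J)=1$. By (8), its CP map satisfies
$$
F(\rho,\mathcal N\rho)\ge g\ge1-\delta-\theta Q .
$$
Lemma 12 now gives, for every $0<\theta<1$,
$$
Q\ge\inf_{D\ge0}\left[\frac{D-\delta}{\theta}+q_\rho(D)-2L\sqrt D\right]-\theta L^2. \tag{10}
$$

By convexity there is $s\ge0$ with $q_\rho(D)\ge q_\rho(\delta)-s(D-\delta)$ for all $D\ge0$. Choose $1/\theta=s+L/\sqrt\delta$. Then $\theta<1$ and $\theta L^2\le L\sqrt\delta$, so (10) yields
$$
Q\ge q_\rho(\delta)+L\inf_{D\ge0}\left[\frac D{\sqrt\delta}-2\sqrt D\right]-2L\sqrt\delta=q_\rho(\delta)-3L\sqrt\delta .
$$
Converting to bits, $3L/\ln2\le24\log d+26\le50\log d$. ∎

### B. The region between two steps

*Proof of Theorem 5 (converse).* Write $\tau=\rho_0^A$ and $\mathcal P=\mathcal P_{\mathcal A_i}$. Suppose the fidelities $F_n$ stay bounded away from zero along a subsequence, and restrict to it. We prove both inequalities in (4).

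*The qubit rate.* Theorem 3 gives $Q\ge q_{\rho_n}(\delta_n)-o(1)$ with $\delta_n=O(1/n)$. By Lemma 8, any limit point $\Lambda$ of the optimal channels satisfies $\mathcal P\Lambda=\mathcal P$. Data processing then gives
$$
2Q\ge I(\tau,\Lambda)\ge I(\tau,\mathcal P)=2S(CQ)-S(C).
$$

*The sum rate.* We first bound $F_n$ by the number of letters failing a certain test, and then show that a small code fails it often.

Choose a basis adapted to (3) in which $\tau$ is diagonal. Let $\psi_j$ be the projector onto the canonical purification of $\tau_j$, and put
$$
\Pi=\sum_j\psi_j^{Q_j'\hat Q_j}\otimes\mathbb 1^{N_j'\hat N_j},\qquad
h(\Lambda)=\operatorname{Tr}\Pi^\perp\tau^{1/2}J_\Lambda\tau^{1/2}\in[0,1].
$$
The canonical purification of $\tau$ lies in the range of $\Pi$, and $\Pi\in\mathcal B(A')\otimes\mathcal A_i$. So $h(\Lambda)=0$ whenever $\Lambda^\dagger$ fixes $\mathcal A_i$.

Fix $t>0$. We claim that
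$$
\max_\Lambda\left[F(\rho_n,\Lambda\rho_n)^2+\frac tn h(\Lambda)\right]\le1+o(1/n). \tag{11}
$$
The identity channel has value $1$, so a maximizer satisfies $n(1-F^2)\le t$. By Lemma 8 its value of $h$ tends to zero, which proves (11).

Apply (8), the minimax theorem, and the semidefinite duality [16]
$$
\max_\Lambda\operatorname{Tr}WJ_\Lambda=\min\{\operatorname{Tr}Y:W\le Y\otimes\mathbb 1\}.
$$
They provide $X_n\in\mathcal X_{\rho_n}$ and $Y_n>0$ with
$$
W_{X_n}+\frac tn\tau^{1/2}\Pi^\perp\tau^{1/2}\le Y_n\otimes\mathbb 1,\qquad\operatorname{Tr}Y_n\le1+o(1/n). \tag{12}
$$

We next show $Y_n\to\tau$. Write $Y=Y_n^T$ and $\chi=\rho_n^A$. For any operator $K$ on $A$, Cauchy–Schwarz and (12) give
$$
|\operatorname{Tr}K\chi|^2\le\operatorname{Tr}X_nK\rho_nK^\dagger\le\operatorname{Tr}KYK^\dagger .
$$
Taking $K=\chi Y^{-1}$ yields $\operatorname{Tr}\chi Y^{-1}\chi\le1$. Hence
$$
\operatorname{Tr}(\chi-Y)Y^{-1}(\chi-Y)\le\operatorname{Tr}Y-1\le o(1).
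$$
Since $Y$ is bounded and $\chi\to\tau$, the convergence follows.

As $\tau>0$, (12) now implies
$$
0\le Y_n^{-1/2}W_{X_n}Y_n^{-1/2}\le\mathbb 1-\frac tn\Pi^\perp+o(1/n).
$$
Run the code on the purified product input whose $A'$-marginal is $Y_n/\operatorname{Tr}Y_n$ in each letter. Test each output letter with $\Pi$, and let $N$ be the number of failures. Then (9) becomes
$$
F_n^2\le(1+o(1))\,\mathbb E\,e^{-tN/n}. \tag{13}
$$

Suppose that $Q+E<S(CQ)$. On each $A'$, measure $j$ and discard $N_j'$, leaving a system $C'Q'$. This does not affect $N$. The labels are independent, with a distribution $p^{(n)}\to p$. Given the labels, the state of $Q'^nMB_0$ is at most the identity. The output therefore satisfies
$$
\omega^{C'^nQ'^n\hat A^n}\le|M||B_0|\ (p^{(n)})^{\otimes n}\otimes\mathbb 1^{Q'^n}\otimes\sigma, \tag{14}
$$
where $\sigma$ is the decoder's output on the maximally mixed state.

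For $0<\beta<\frac12$, let $T$ project onto the eigenvalues of $(\bigoplus_jp_j\tau_j)^{\otimes n}$ that are at most $2^{-n(S(CQ)-\beta)}$. By Chebyshev's inequality, $\operatorname{Tr}T\omega\to1$, so $\|\omega-T\omega T\|_1\to0$. With $Z=\bigoplus_j\tau_j^{-1}$, (14) gives
$$
T\omega T\le2^{n(Q+E-S(CQ)+\beta)+o(n)}\,Z^{\otimes n}\otimes\sigma .
$$
Moreover, $\operatorname{Tr}_{C'Q'}\Pi(Z\otimes\mathbb 1)=\mathbb 1^{\hat A}$. A union bound over the sets of $\lfloor\beta n\rfloor$ letters that are allowed to fail yields
$$
\Pr(N\le\beta n)\le o(1)+2^{\,n[Q+E-S(CQ)+\beta+h_2(\beta)+\beta\log\operatorname{Tr}Z]+o(n)},
$$
where $h_2$ is the binary entropy.

For some small $\beta$ independent of $t$, this tends to zero. Then (13) gives $\limsup F_n^2\le e^{-t\beta}$ for every $t>0$, a contradiction. ∎

## V. Proofs of the lemmas

*Proof of Lemma 8.* For a channel $\Lambda$ and $r>0$, let
$$
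m(u;\Lambda,r)=\min\{e_{\rho_u}(\Lambda'):\|J_{\Lambda'}-J_\Lambda\|_2\le r\}.
$$
By the Tarski–Seidenberg theorem this function is jointly semialgebraic. For fixed $(\Lambda,r)$ it has a Puiseux expansion at $u=0$ [18]. So it is either asymptotic to $au^\gamma$, with $a>0$ and rational $\gamma\ge0$, or zero for small $u>0$. In the second case put $\gamma=\infty$.

Its graph lies in the zero set of a nonzero polynomial in $(u,m)$, whose degree is bounded independently of $(\Lambda,r)$. Two monomials must balance to leading order, so a finite $\gamma$ is a ratio of bounded integers. Only finitely many exponents therefore occur. List them, together with $0$ and $\infty$, as $\gamma_0<\dots<\gamma_{k+1}$, and put
$$
\mathcal S_i=\{\Lambda:\gamma(\Lambda,r)>\gamma_i\text{ for all }r>0\}.
$$
These sets decrease with $i$, and they have two properties.

(a) If $nu_n^{\gamma_{i+1}}\to0$, every $\Lambda\in\mathcal S_i$ is a limit of channels with $n\,e_{\rho_n}(\Lambda_n)\to0$. Indeed, $n\,m(u_n;\Lambda,r)\to0$ for each $r$, and we let $r\to0$ slowly.

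(b) If $nu_n^{\gamma_i}\to\infty$, every subsequential limit $\Lambda$ of channels with bounded $n\,e_{\rho_n}(\Lambda_n)$ lies in $\mathcal S_i$. Indeed, $n\,m(u_n;\Lambda,r)$ is then bounded along the subsequence for each $r$.

Choose a sequence $u_n$ satisfying both hypotheses. Then $\mathcal S_i$ is exactly the set of limits described in (a), and its elements preserve $\rho_0$. It is closed by a diagonal argument, and convex because $e_\rho$ is convex. It is closed under composition by the triangle inequality and monotonicity of the angle.

Take $\Lambda$ in the relative interior of $\mathcal S_i$. It preserves the faithful state $\tau=\rho_0^A$. By the fixed-point structure theorem [2, 3], the fixed points of $\Lambda^\dagger$ form a compatible algebra $\mathcal A_i$, and the Cesàro means of $\Lambda$ converge to $\mathcal P_{\mathcal A_i}$. Hence $\mathcal P_{\mathcal A_i}\in\mathcal S_i$, and (a) gives point 1.

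Every $\Lambda'\in\mathcal S_i$ occurs with positive weight in a convex decomposition of $\Lambda$ within $\mathcal S_i$. All the adjoints contract the strictly convex norm $(\operatorname{Tr}\tau a^\dagger a)^{1/2}$. Thus $\Lambda'^\dagger$ fixes $\mathcal A_i$, and (b) gives point 2. This also shows that the algebras increase with $i$.

If $\Lambda\rho_0=\rho_0$, then $m(u;\Lambda,r)\to0$ for every $r$, so $\Lambda\in\mathcal S_0$. Hence $\mathcal A_0$ is the KI algebra. Finally, whenever $\mathcal A_{i-1}=\mathcal A_i$, delete $\gamma_i$ and the repeated algebra. Both points remain valid. ∎

*Proof of Lemma 11.* If $\tau^{1/2}J\tau^{1/2}=p\,\omega$, then
$$
\nu_\tau(J)=p\,\exp\!\Big(\theta\inf_\sigma\widetilde D_\alpha(\omega\|\tau\otimes\sigma)\Big),
$$
where $\widetilde D_\alpha$ is the sandwiched Rényi divergence. For $\alpha>1$ it lies between the relative entropy and the max-relative entropy [19].

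1. Use $D(\omega\|\tau\otimes\sigma)\ge I(A':\hat A)_\omega$.

2. After encoding, the state $\zeta$ satisfies $\zeta^{A'MB_0}\le|M|\,\mathbb 1^M\otimes\zeta^{A'B_0}$, and $\zeta^{A'B_0}=\tau\otimes\zeta^{B_0}$. Decoding gives $\omega\le|M|^2\,\tau\otimes\sigma$ for some state $\sigma$. Here $p=1$, so the claim follows.

3. Homogeneity is clear. The function $\|\Gamma J\Gamma\|_\alpha^\alpha$ is jointly convex in $(J,\sigma)$ [20]. Thus $\{J:\nu_\tau(J)\le1\}$ is convex, and homogeneity makes $\nu_\tau$ convex. It is also monotone and bounded by a multiple of $\operatorname{Tr}J$. Continuity follows from $J\le J'+|J-J'|$.

   For the dependence on $\tau$, write
   $$
   \|\Gamma J\Gamma\|_\alpha^\alpha=\operatorname{Tr}\big(K^\dagger(\tau\otimes\mathbb 1)^{1/\alpha}K\big)^\alpha,\qquad K=\sigma^{-\theta/2}J^{1/2}.
   $$
   This is concave in $\tau$ by Epstein's theorem [21]. Taking the $\alpha$-th root and then an infimum preserves concavity.

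4. By Hölder duality,
   $$
   \nu_\tau^*(W)=\sup_\sigma\|\sigma^{\theta/2}W_\tau\sigma^{\theta/2}\|_{1/\theta},\qquad W_\tau=\tau^{-(1-\theta)/2}W\tau^{-(1-\theta)/2}.
   $$
   This is the completely bounded $1\to1/\theta$ norm of the CP map $\hat A\to A'$ with Choi operator $W_\tau$. That norm is multiplicative on CP maps [12]. ∎

*Proof of Lemma 12.* We proceed in four steps.

*Step 1: a continuity bound.* The Lipschitz continuity of entropy in the angle is known [22], and we need a homogeneous version. For a vector $\phi$ on $A'\hat AW$ with $|A'|,|\hat A|\le d$, let $\mathsf I(\phi)$ be $\|\phi\|^2$ times $I(A':\hat A)$ of the normalized vector. On the unit ball,
$$
|\mathsf I(\phi)-\mathsf I(\phi')|\le L\|\phi-\phi'\|. \tag{15}
$$

To see this, let $x_1,\dots,x_k$ be the Schmidt coefficients across a cut, and put $p_l=x_l^2/|x|^2$. The homogeneous entropy $-\sum_lx_l^2\ln p_l$ has gradient $(-2x_l\ln p_l)_l$. By concavity of $\ln^2$ on $[e,\infty)$,
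$$
\sum_lp_l\ln^2p_l\le\sum_lp_l\ln^2(e/p_l)\le\ln^2(ek).
$$
The ordered Schmidt coefficients are a 1-Lipschitz function of the vector. So this entropy is $2\ln(ek)$-Lipschitz on the unit ball. Adding the cases $k=d,d,d^2$ gives (15).

*Step 2: the hypothesis as a linear bound.* Replace $\mathcal N$ by $(1-2\eta)\mathcal N$ plus $\eta$ times a constant channel. By Lemma 11, now $\nu_\tau\le1-\eta$. It suffices to treat this map and let $\eta\to0$.

The operator $K=(\mathcal N^\dagger\mathbb 1)^{1/2}$ is invertible, and $\mathcal N=\Lambda(K\cdot K)$ for a channel $\Lambda$. Let $V$ be a dilation of $\Lambda$. Given a state $\chi>0$, apply point 1 of Lemma 11 with $\tau^T\propto K^{-1}\chi K^{-1}$. This gives
$$
e^{\theta I(\chi,\Lambda)}\le(1-\eta)\operatorname{Tr}\chi K^{-2},
$$
which extends to all states by continuity. Thus $G=(K^{-2}-\mathbb 1)/\theta$ satisfies
$$
\operatorname{Tr}\chi G>I(\chi,\Lambda)\quad\text{for all states }\chi. \tag{16}
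$$
In particular, $G>0$.

*Step 3: truncating $G$.* Let $\psi$ purify $\rho^{AR}$, and identify $A'$ with its support on the systems other than $A$. Write $\langle\cdot\rangle$ for expectations in $\psi$, and put $I=I(\rho^A,\Lambda)$. We construct $H$ commuting with $G$ such that
$$
0\le H\le G,\qquad\langle H\rangle=I,\qquad\langle H^2\rangle\le L^2. \tag{17}
$$

If $I=0$, take $H=0$. Otherwise, by (16) there is $v>0$ for which $H=G(\mathbb 1+vG)^{-1}$ has mean $I$. The vector $\phi=(\mathbb 1+vG)^{-1}\psi=\psi-vH\psi$ has norm at most one. By (16) and (15),
$$
I-v\langle H^2\rangle=\langle\phi|G|\phi\rangle\ge\mathsf I(V\phi)\ge I-Lv\langle H^2\rangle^{1/2}.
$$
This proves (17).

*Step 4: the channel.* Put $Z=(\mathbb 1+\theta H)^{1/2}$. Then $K_0=KZ$ satisfies $0\le K_0\le\mathbb 1$. Let $K_1=(\mathbb 1-K_0^2)^{1/2}$, and let $\Lambda'$ be the channel with dilation
$$
V'=VK_0\otimes|0\rangle+VK_1\otimes|1\rangle .
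$$
By Uhlmann's theorem, there is a purification $\Psi$ of $\rho$ with $\langle\Psi|VK|\psi\rangle=F(\rho,\mathcal N\rho)$. Define
$$
\varphi=K_0V^\dagger\Psi,\qquad D=1-\operatorname{Re}\langle\varphi|\psi\rangle .
$$
Since $\|\varphi\|\le1$, we have $D\ge0$ and $\|\varphi-\psi\|^2\le2D$. The overlap of $\Psi\otimes|0\rangle$ with $V'\psi$ shows that $e_\rho(\Lambda')\le D$.

Furthermore, $1-D\le\langle K_0^2\rangle^{1/2}\le\frac12(1+\langle K_0\rangle)$. Hence
$$
\|V'\psi-V\psi\otimes|0\rangle\|^2=2(1-\langle K_0\rangle)\le4D .
$$
By (15),
$$
q_\rho(D)\le\tfrac12I(\rho^A,\Lambda')\le\tfrac12I+L\sqrt D. \tag{18}
$$

Finally, $F(\rho,\mathcal N\rho)=\langle\varphi|Z^{-1}|\psi\rangle$. The positive operator $\mathbb 1-Z^{-1}$ is a function of $H$, lying between $\frac\theta2H-\frac38\theta^2H^2$ and $\frac\theta2H$. Using (17),
$$
\begin{aligned}
1-F(\rho,\mathcal N\rho)
&=D+\langle\mathbb 1-Z^{-1}\rangle+\operatorname{Re}\langle\varphi-\psi|(\mathbb 1-Z^{-1})|\psi\rangle\\
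&\ge D+\frac\theta2I-\frac38\theta^2L^2-\frac{\theta L}{2}\sqrt{2D}.
\end{aligned}
$$
Substituting (18) and dividing by $\theta$ proves the lemma. ∎

## VI. Discussion

The KI rate is governed by the channels that preserve the source exactly. Theorem 3 shows that the assisted rate at block length $n$ and fixed error is governed by those that preserve it up to infidelity of order $1/n$. A correlation starts to cost qubits when destroying it would exceed this budget. The cost is given, up to the stated remainder, by one convex program whose size does not grow with $n$.

It is observed in [1] that block error and error per letter lead to the same asymptotic bounds. For assisted codes, (5) gives the conversion between the two criteria, including for sources so close to a jump that the asymptotic formula is far from the finite-length rate.

Two questions remain open. With limited entanglement, we have determined the rate region between the steps, but not inside them. Also, the two remainders in (5) differ by a factor of order $\sqrt{\log n}$ at fixed error, and we do not know whether the upper one can be reduced to $O(\log d/\sqrt n)$.

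## References

1. Z. B. Khanian and A. Winter, *General mixed state quantum data compression with and without entanglement assistance*, arXiv:1912.08506.
2. M. Koashi and N. Imoto, Phys. Rev. Lett. **87**, 017902 (2001); Phys. Rev. A **66**, 022318 (2002).
3. P. Hayden, R. Jozsa, D. Petz and A. Winter, Commun. Math. Phys. **246**, 359 (2004).
4. A. Anshu, D. Leung and D. Touchette, *Incompressibility of classical distributions*, arXiv:1911.09126.
5. K. Kuroiwa and D. Leung, *Rate reduction of blind quantum data compression with local approximations based on unstable structure of quantum states*, arXiv:2206.03501.
6. Z. B. Khanian, K. Kuroiwa and D. Leung, *Rate-distortion theory for mixed states*, arXiv:2208.11698.
7. Z. B. Khanian and A. Winter, *A rate-distortion perspective on quantum state redistribution*, arXiv:2112.11952.
8. Z. B. Khanian, *Strong converse bounds for compression of mixed states*, arXiv:2206.09415.
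9. K. Kuroiwa, *Exponential strong converse for blind quantum data compression*, arXiv:2609.38328.
10. D. Abdelhadi and J. M. Renes, arXiv:1905.08268.
11. M. Berta and M. Tomamichel, IEEE Trans. Inf. Theory **62**, 1758 (2016).
12. I. Devetak, M. Junge, C. King and M. B. Ruskai, Commun. Math. Phys. **266**, 37 (2006).
13. M. K. Gupta and M. M. Wilde, Commun. Math. Phys. **334**, 867 (2015).
14. M. Berta, M. Christandl and R. Renner, Commun. Math. Phys. **306**, 579 (2011).
15. M. Tomamichel, R. Colbeck and R. Renner, IEEE Trans. Inf. Theory **55**, 5840 (2009).
16. J. Watrous, *The Theory of Quantum Information*, Cambridge University Press (2018).
17. K. Fan, Proc. Natl. Acad. Sci. USA **39**, 42 (1953).
18. J. Bochnak, M. Coste and M.-F. Roy, *Real Algebraic Geometry*, Springer (1998).
19. M. Müller-Lennert, F. Dupuis, O. Szehr, S. Fehr and M. Tomamichel, J. Math. Phys. **54**, 122203 (2013).
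20. R. L. Frank and E. H. Lieb, J. Math. Phys. **54**, 122201 (2013).
21. H. Epstein, Commun. Math. Phys. **31**, 317 (1973); E. A. Carlen and E. H. Lieb, Lett. Math. Phys. **83**, 107 (2008).
22. P. Sekatski, J.-D. Bancal, X. Valcarce, E. Y.-Z. Tan, R. Renner and N. Sangouard, Quantum **5**, 444 (2021).
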